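# The Cantor distribution is a worst case for the one-dimensional class cover problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

For one-dimensional data with continuous densities, Wierman and Xiang (2008) proved a Strong Law of Large Numbers (SLLN) for the domination number of the class cover catch digraph (CCCD), and found the largest possible limit. We ask how large the domination number can be when the distributions are continuous but need not have densities. Both the SLLN and its upper bound then fail. We determine the sharp almost sure upper bound for every ratio of the sample sizes. It is attained when both classes have the Cantor distribution, and never when the two distributions differ.

## 1. Introduction

The class cover problem (CCP) arises in the selection of prototypes for pattern classification. Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent i.i.d. samples from continuous distribution functions $F_X$ and $F_Y$ on $\mathbf R$. The *covering ball* of $X_i$ is the largest open ball centered at $X_i$ that contains no $Y$-point. The CCCD has an arc from $X_i$ to each $X$-point in this ball. Its *domination number* $\Gamma_{n,m}$ is the least number of covering balls that together contain all the $X$-points.

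For uniform data, Priebe et al. (2001) computed the distribution of $\Gamma_{n,m}$, DeVinney and Wierman (2002) proved an SLLN, and Xiang and Wierman (2009) proved a central limit theorem. Wierman and Xiang (2008) obtained the following result for non-uniform data.

**Theorem 1.** *If $F_X$ and $F_Y$ have bounded continuous densities $f_X$ and $f_Y$ on $[a,b]$, and $m/n\to r\in(0,\infty)$, then*

$$\lim_{n\to\infty}\frac{\Gamma_{n,m}}n=\int_a^b g\Big(r\frac{f_Y(u)}{f_X(u)}\Big)f_X(u)\,du\le g(r)\quad a.s.,\qquad\text{where } g(r)=\frac{r(12r+13)}{3(r+1)(4r+3)}.$$

Thus identical classes are the hardest to cover, and their common density does not affect the limit. Wierman and Xiang suggested comparing $\Gamma_{n,m}/n$ with $g(r)$ as a two-sample test. Ceyhan et al. (2021) proved laws of large numbers in higher dimensions, again for densities.

The CCP itself requires only continuous distribution functions. Which continuous distributions are the hardest to cover? We have not found this question in the literature. The best bound we know in this generality is the deterministic one of Ceyhan (2008, Theorem 4.3), which allows two balls for every gap between $Y$-points that holds at least two $X$-points. For identical classes and $r=1$ it gives $\limsup\Gamma_{n,m}/n\le3/4$, while $g(1)\approx0.5952$. We show that the sharp constant is approximately $0.6226$.

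Several ingredients have precedents. Oscillation of a geometric functional under self-similar sampling appears in Lalley (1990), and our Fourier expansion is standard in the analysis of digital trees (Flajolet et al., 1995). Balanced binary trees are extremal in the inducibility problems of Czabarka et al. (2017), and in the deterministic problem of counting balls studied in arXiv:2612.39688. Our merging step resembles the pivotal sampling method of Deville and Tillé (1998), and we use an exchange argument in the style of Huffman (1952).

## 2. Results and proof sketch

Throughout, $m/n\to r\in(0,\infty)$, $q=r/(1+r)$ and $p=1-q$. For $t>0$, define

$$\chi(t)=e^{-qt}-e^{-t},\qquad W_q(t)=\sum_{j\in\mathbf Z}\frac{\chi(2^jt)^2}{2^{j+1}t}.$$

The function $W_q$ is continuous, and $W_q(2t)=W_q(t)$. Put

$$M(q)=\max_{t>0}W_q(t),\qquad G(r)=q+rM(q).$$

**Theorem 2.** *If $F_X$ and $F_Y$ are continuous, with total variation distance $\Delta=\sup_B|P(X_1\in B)-P(Y_1\in B)|$, then*

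$$\limsup_{n\to\infty}\frac{\Gamma_{n,m}}n\le G(r)-pq^2\Delta^2\quad a.s.$$

A single distribution shows that $G(r)$ is sharp for every $r$.

**Theorem 3.** *If $F_X=F_Y$ is the middle-thirds Cantor distribution, then*

$$\frac{\Gamma_{n,m}}n-q-rW_q\big((1+r)n\big)\to0\quad a.s.$$

*Almost surely, $\Gamma_{n,m}/n$ does not converge, its upper limit is $G(r)$, and its lower limit is at least $g(r)+0.027pq$. Moreover,*

$$0<G(r)-r\big[2+q\log_2q-(1+q)\log_2(1+q)\big]<3\cdot10^{-6}.$$

The oscillation in Theorem 3 is very small. For a typical distribution in the sense of Baire category, it is as large as possible.

**Theorem 4.** *If $F_X=F_Y=F$ is continuous, then almost surely all limit points of $\Gamma_{n,m}/n$ lie in $[q,G(r)]$. For a residual set of $F$ in the space of continuous distribution functions with the supremum metric, the set of limit points is almost surely this entire interval.*

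**Proof sketch.** First take $F_X=F_Y$ and Poissonize. The CCP uses distances only to decide which of two points is nearer to a point between them, so we allow any monotone rule for making this decision. We divide the line into small cells and repeatedly fuse two cells that are each other's nearest neighbors. The main step is to do this without decreasing the expected domination number (Lemma 2).

The fusions produce a binary tree, on which the expectation is an explicit sum (Lemma 3). No tree gives more, per unit mass, than repeated halving at the best scale (Lemma 4), and the Cantor distribution realizes repeated halving. Finally, the resulting bound is strictly concave in $q$ (Lemma 5), which extends it to unequal distributions. Section 3 gives the full proofs.

**Remark 1.** A test that rejects $F_X=F_Y$ when $\Gamma_{n,m}/n<g(r)-\eta$, for a small $\eta>0$, fails in both directions without densities. By Theorem 4, it can reject a true hypothesis infinitely often. It also eventually accepts when $F_X$ is the Cantor distribution and $\Delta>0$ is small. Indeed, coupling the $Y$-points with a Cantor sample changes $\Gamma_{n,m}/n$ by at most $8r\Delta+o(1)$ (see Section 3.1), so Theorem 3 applies.

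## 3. Detailed proof

### 3.1. Runs and Poissonization

A *run* is a maximal string of consecutive $X$-points in the ordered pooled sample. Each covering ball meets only one run. A run with no $Y$-point on one side needs one ball; if there are no $Y$-points, we take the ball to be $\mathbf R$.

An *inner* run $z_1<\dots<z_k$ lies between $Y$-points $z_0$ and $z_{k+1}$. It needs at most two balls (Priebe et al., 2001), and one suffices exactly when

$$\frac{z_0+z_k}2<z_j<\frac{z_1+z_{k+1}}2\quad\text{for some }1\le j\le k.\tag{1}$$

The domination number is therefore a sum of terms in $\{0,1,2\}$, one for each gap determined by the $Y$-points. Inserting or deleting a point changes it by at most 4. So does cutting the line at a point and solving the two CCPs separately.

Let $\Gamma^*_L$ be the domination number for independent Poisson processes with intensity measures $Lp\,dF_X$ and $Lq\,dF_Y$.

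**Lemma 1.** *With $L=(1+r)n$, we have $(\Gamma_{n,m}-E\Gamma^*_L)/n\to0$ a.s.*

**Proof.** Moving one point changes $\Gamma_{n,m}$ by at most 8. The bounded differences inequality (McDiarmid, 1989) gives

$$P(|\Gamma_{n,m}-E\Gamma_{n,m}|>t)\le2e^{-t^2/(32(n+m))}.$$

Adding or deleting points to obtain Poisson sample sizes gives $|E\Gamma_{n,m}-E\Gamma^*_L|\le4(\sqrt n+\sqrt{rn}+|m-rn|)=o(n)$. Now apply the Borel–Cantelli Lemma. □

In Sections 3.2 and 3.3, $F_X=F_Y=F$, and $L>0$ and $q\in(0,1)$ are arbitrary.

### 3.2. Reduction to binary trees

Take a unit rate Poisson process on $(0,L)$, and label its points independently $X$ or $Y$ with probabilities $p$ and $q$. A *rule* is a measurable function $\rho(u,v,w)\in\{0,1\}$ of $u<v<w$ that is nondecreasing in $v$ and nonincreasing in $u$ and in $w$. The value 1 is read as "$v$ is nearer to $w$ than to $u$". We set $\rho(u,u,w)=0$ and $\rho(u,w,w)=1$, which preserves monotonicity.

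A point $z_j$ of an inner run is a *center* if

$$\rho(z_0,z_j,z_k)=1\quad\text{and}\quad\rho(z_1,z_j,z_{k+1})=0.\tag{2}$$

An inner run without a center is *double*. Let $D(\rho)$ be the expected number of double runs. By dominated convergence, $D$ is continuous under almost everywhere convergence of rules.

Put $Q(u)=F^{-1}(u/L)$, where $F^{-1}$ is the left-continuous inverse, and let $\rho_F$ be the indicator of $2Q(v)>Q(u)+Q(w)$. Ties have probability zero because $F$ is continuous, so (2) agrees with (1) for this rule. The expected number of runs is $pqL+p^2(1-e^{-L})$. Hence

$$E\Gamma^*_L=pqL+p^2(1-e^{-L})+D(\rho_F).\tag{3}$$

An interval $C$ is *isolated* for $\rho$ if

- $\rho(u,v,w)=1$ whenever $v,w\in C$ and $u\notin C$, and
- $\rho(u,v,w)=0$ whenever $u,v\in C$ and $w\notin C$.

An isolated interval $C$ is a *cluster* if, whenever exactly one argument lies in $C$, the value of $\rho$ does not depend on that argument's position in $C$.

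**Lemma 2.** *Suppose that $(0,L)$ is partitioned into $K\ge2$ clusters of $\rho$. There are adjacent members $A,B$ of the partition and a rule $\rho'$ such that $C=A\cup B$ is a cluster of $\rho'$ and $D(\rho')\ge D(\rho)$. Every cluster of $\rho$ contained in or disjoint from $C$ is a cluster of $\rho'$.*

**Proof.** List the clusters in order as $C_1,\dots,C_K$. Let $\sigma_l$ be the value of $\rho$ on $C_{l-1}\times C_l\times C_{l+1}$, with $\sigma_1=1$ and $\sigma_K=0$. Choose $l$ with $\sigma_l=1$ and $\sigma_{l+1}=0$, and take $A=C_l$, $B=C_{l+1}$. By monotonicity, $C$ is isolated.

Let $a,b$ be the lengths of $A,B$, and put $c=a+b$. By convexity,

$$\theta_1:=\frac{e^{qa}-1}{e^{qc}-1}\ \le\ \theta_2:=\frac ac\ \le\ \theta_3:=1-\frac{e^{qb}-1}{e^{qc}-1}.$$

Fix $x_A\in A$ and $x_B\in B$. Let $U$ be uniform on $(0,1)$ and independent of the process. Put $\xi_i=x_A$ if $U<\theta_i$, and $\xi_i=x_B$ otherwise. If exactly one argument, the $i$th, lies in $C$, define $\rho'$ by replacing that argument with $\xi_i$ and applying $\rho$. Otherwise let $\rho'=\rho$.

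To check that $\rho'$ is monotone, fix two arguments and move the third. If neither fixed argument is in $C$, we have composed $\rho$ with a nondecreasing map. If both are, nothing has changed. If exactly one is, monotonicity is inherited while the moving argument is outside $C$, and inside $C$ isolation gives the extreme value in the required direction. The assertions about clusters follow directly from the definition.

It remains to show that $E\,D(\rho')\ge D(\rho)$, since some value of $U$ then gives the required rule. Given that $C$ is occupied and has no $Y$-point, a uniformly chosen sample point of $C$ lies in $A$ with probability $\theta_2$. This gives the following fact.

> $(*)$ Suppose that a property of positions in $C$ depends only on whether the position is in $A$ or $B$. Given that $C$ is occupied and has no $Y$-point, the probability that no sample point of $C$ has the property is at most the probability that $\xi_2$ lacks it.

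A run contained in $C$ has the same centers under both rules. We divide the other inner runs into three types.

*Type 1: $z_1$ is left of $C$ and $z_k$ is right of $C$.* Condition on the labeled points outside $C$. They permit at most one such run, which exists exactly when $C$ has no $Y$-point. In (2), only the middle argument can lie in $C$. Centers outside $C$ are unchanged, and by $(*)$ the probability of a double run does not decrease.

*Type 2: $z_k$ is right of $C$ and $z_1$ is not left of $C$.* Only a run containing the first point to the right of $C$ can be affected. Condition on the positions of all points outside $C$, and on the labels of those to its right. We may assume that the latter begin with $X$-points $e_1<\dots<e_s$, followed by a $Y$-point $y$.

Let $o$ be the last point to the left of $C$. Its label is still random. If there is no such point, all terms involving $E_0$ below are omitted. The run containing $e_1$ can be an affected inner run of Type 2 only on the following events:

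- $E_0$: $C$ is occupied and has no $Y$-point, and $o$ is a $Y$-point. Here $z_0=o$ and $z_1\in C$.
- $E_1$: the last point of $C$ is a $Y$-point. Here $z_0\in C$ and $z_1=e_1$.
- $E_2$: $C$ has a $Y$-point and its last point is an $X$-point. Here $z_0,z_1\in C$.

Since $C$ is isolated, a point $v\in C$ can be a center of this run only on $E_0$. It is then a center exactly when $\rho(o,v,e_s)=1$.

For $\alpha\in\{o\}\cup C$ and $\beta\in C\cup\{e_1\}$, put

$$i(\alpha)=\min\{j:\rho(\alpha,e_j,e_s)=1\},\qquad h(\beta)=\min\{j:\rho(\beta,e_j,y)=1\},$$

with $\min\emptyset=s+1$. Both functions are nondecreasing and are constant on $A$ and on $B$. Also $i\le h$ on $C$. The point $e_j$ is a center exactly when $i(z_0)\le j<h(z_1)$. Let $\delta(\alpha,\beta)$ be the indicator of $h(\beta)\le i(\alpha)$, so that $\delta(z_0,z_1)=1$ means that no $e_j$ is a center. It is nondecreasing in $\alpha$ and nonincreasing in $\beta$. We write $A$ or $B$ for any argument in that interval.

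If $\delta(A,B)=1$, then $i$ and $h$ are constant on $C$. The same points $e_j$ are then centers under both rules, and $(*)$ settles this case.

Suppose that $\delta(A,B)=0$. Then $\delta(o,B)=\delta(A,e_1)=0$, and

$$\delta_0:=\delta(o,A)\big(1-\rho(o,x_A,e_s)\big)\le\delta(A,A),\qquad\delta_1:=\delta(B,e_1)\le\delta(B,B).\tag{4}$$

Under $\rho$, the probability of a double run on $E_0\cup E_1\cup E_2$ is at most

$$\delta_0P(E_0,z_1\in A)+\delta(A,A)P(E_2,z_1\in A)+\delta(B,B)P(E_2,z_0\in B)+\delta_1P(E_1,z_0\in B).$$

Since $\xi_1=x_A$ implies $\xi_2=x_A$, the corresponding probability under $\rho'$ equals

$$\theta_1\big[\delta_0P(E_0)+\delta(A,A)P(E_2)\big]+(1-\theta_1)\big[\delta(B,B)P(E_2)+\delta_1P(E_1)\big].$$

All the $\delta$'s are 0 or 1. By (4), it therefore suffices to prove

$$\begin{aligned}P(z_1\in A\mid E_0\cup E_2)&=\theta_1,&P(z_1\in A\mid E_2)&\le\theta_1,\\P(z_0\in B\mid E_1\cup E_2)&=1-\theta_1,&P(z_0\in B\mid E_2)&\le1-\theta_1.\end{aligned}\tag{5}$$

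Measure position $u$ from the left end of $C$. On $E_0\cup E_2$, the point $z_1$ is an $X$-point preceded by a $Y$-point and followed by no $Y$-point in $C$. Its sub-probability density is thus $pq\,e^{-q(c-u)}$. Restricting to $E_2$ multiplies this by the increasing function $1-e^{-u}$. On $E_1\cup E_2$, the point $z_0$ has sub-probability density $q\,e^{-q(c-u)}$. Restricting to $E_2$ multiplies this by the decreasing function $1-e^{-p(c-u)}$. The probability density proportional to $e^{qu}$ gives $A$ mass $\theta_1$, so (5) follows.

*Type 3: $z_1$ is left of $C$ and $z_k$ is not right of $C$.* This is the mirror image of Type 2, with $1-\theta_3$ in place of $\theta_1$. Here we use that $\xi_3=x_B$ implies $\xi_2=x_B$. □

Divide $(0,L)$ into $K$ cells of length $\epsilon=L/K$. Successively merging adjacent intervals until one remains gives a binary tree $T$, whose nodes are intervals and whose leaves are the cells. Put

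$$V(T)=\sum\chi(a)\chi(b),$$

where the sum is over internal nodes, and $a,b$ are the lengths of the two children. Also let

$$\psi(t)=(1-e^{-qt})-q(1-e^{-t}).$$

This is the probability that an interval of length $t$ contains a $Y$-point and that its last point is an $X$-point.

**Lemma 3.** *If every node of $T$ is isolated for $\rho$, then $0\le D(\rho)-qV(T)+p\psi(L)\le L\epsilon$.*

**Proof.** A double run has at least two points, so double runs within single cells contribute at most $K\epsilon^2/2=L\epsilon/2$.

For any other inner run, let $A,B$ be the children of the smallest node containing it, so that $z_1\in A$ and $z_k\in B$. By isolation, $z_1$ is a center if $z_0\notin A$, and $z_k$ is a center if $z_{k+1}\notin B$. If $z_0\in A$ and $z_{k+1}\in B$, then points of $A$ fail the first condition in (2) and points of $B$ fail the second. This node therefore contributes exactly $\psi(a)\psi(b)$. Expanding gives

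$$\psi(a)\psi(b)=q\chi(a)\chi(b)+p\big[\psi(a)+\psi(b)-\psi(a+b)\big].$$

The brackets sum to $K\psi(\epsilon)-\psi(L)$, and $0\le\psi(\epsilon)\le\epsilon^2/2$. □

### 3.3. The extremal problem for trees

Split $tW_q(t)=S(t)+R(t)$, where

$$S(t)=\sum_{j<0}2^{-j-1}\chi(2^jt)^2,\qquad R(t)=\sum_{j\ge0}2^{-j-1}\chi(2^jt)^2.$$

Let $t_0$ be the unique positive solution of $e^{-pt}+pe^{-t}=q$.

**Lemma 4.** *If $\epsilon\le t_0$, then $V(T)\le M(q)L$.*

**Proof.** We may assume that $T$ maximizes $V$ among binary trees with $K$ leaves. By strict concavity of $x^p$, the function

$$\kappa(t)=\frac{e^{pt}-1}{e^t-1}=\frac{\chi(t)}{1-e^{-t}}$$

is strictly decreasing and at most $p$.

Consider three subtrees of lengths $a_1,a_2,a_3$, with the first two joined first. With $x_i=e^{pa_i}-1$, the two joins contribute

$$e^{-(a_1+a_2+a_3)}\Big[x_1x_2+x_1x_3+x_2x_3+x_1x_2x_3\Big(1+\frac1{\kappa(a_3)}\Big)\Big].$$

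By maximality, $a_3$ is the largest of the three lengths. If siblings had lengths $a$ and $b>2a$, the longer would have a child longer than $a$, which is a contradiction. Hence each child has at least one third of its parent's length.

We next prove that

$$R(a+b)+\chi(a)\chi(b)\le R(a)+R(b)\quad\text{if }\min(a,b)\ge t_0,\tag{6}$$

$$S(a)+S(b)+\chi(a)\chi(b)\le S(a+b)\quad\text{if }a+b\le4t_0.\tag{7}$$

Put $\eta=e^{-a-qb}-e^{-qa-b}$ and $w(a,b)=(\chi(b)-\chi(a))^2-\eta^2$. Since $\eta^2=\chi(a+b)^2-\chi(2a)\chi(2b)$, telescoping gives

$$\begin{aligned}\sum_{j\ge0}2^{-j-1}w(2^ja,2^jb)&=R(a)+R(b)-R(a+b)-\chi(a)\chi(b),\\\sum_{j<0}2^{-j-1}w(2^ja,2^jb)&=S(a)+S(b)-S(a+b)+\chi(a)\chi(b).\end{aligned}$$

It is enough to show that $w\ge0$ when $\min(a,b)\ge t_0$, and that $w\le0$ when $a+b\le2t_0$. We may take $d=b-a>0$. The two factors of $w$ are

$$w_\pm:=\chi(b)-\chi(a)\pm\eta=e^{-qa}(1-e^{-d})\big[(1\pm e^{-a})\kappa(d)-(1-e^{-pa})\big].$$

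We always have $w_-\le0$, because $\kappa\le p$ and $p(1-e^{-a})\le1-e^{-pa}$. The bracket in $w_+$ is at most $e^{-pa}+pe^{-a}-q$, so $w_+\le0$ when $a\ge t_0$. This proves (6).

Now write $a=c-x$ and $b=c+x$, with $c\le t_0$. Then $qe^c\le e^{qc}+p$. Using also $\sinh x\ge q^{-1}\sinh qx$, we obtain

$$\begin{aligned}\tfrac12e^{(1+q)c}w_+&=e^{qc}\sinh x+\sinh px-e^c\sinh qx\\&\ge\sinh x+\sinh px-\frac{1+p}q\sinh qx.\end{aligned}$$

For odd $k$, the coefficient of $x^k/k!$ in the last expression is $1+p^k-(1+p)q^{k-1}$. It is zero for $k=1$, and positive for $k\ge3$ because $(1+p)q<1$. Thus $w_+\ge0$, which proves (7).

By induction using (7), each subtree of length $t\le3t_0$ has $V\le S(t)\le M(q)t-R(t)$. If a subtree has length $t>3t_0$, both of its children are longer than $t_0$. So (6) extends the bound $V\le M(q)t-R(t)$ inductively to all subtrees, including $T$. □

Given $F$, define a rule $\rho_\epsilon$ as follows. If the arguments lie in three distinct cells, apply $\rho_F$ to the midpoints of these cells. If $v,w$ share a cell that does not contain $u$, take the value 1. If $u,v$ share a cell, take the value 0. Every cell is then a cluster, and $\rho_\epsilon\to\rho_F$ almost everywhere as $\epsilon\to0$.

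Apply Lemma 2 a total of $K-1$ times, and then Lemmas 3 and 4. For small $\epsilon$ this gives $D(\rho_\epsilon)\le qM(q)L+L\epsilon$. Letting $\epsilon\to0$ and using (3), we conclude that for every continuous $F_X=F_Y$ and every $L>0$,

$$E\Gamma^*_L\le\Phi(q)L+1,\qquad\text{where }\Phi(q)=q(1-q)+qM(q).\tag{8}$$

### 3.4. Concavity of the bound

A maximum of concave functions need not be concave, so we must control the maximization in $M$. Put

$$c_0=1+q+q\log_2q-(1+q)\log_2(1+q).$$

**Lemma 5.** *For $0<q<1$, the function $W_q$ is not constant, and $|W_q-c_0|\le1.5\cdot10^{-5}qp^2$. The function $\Phi$ is twice differentiable on $(0,1)$, with $\Phi''\le-1/2$.*

**Proof.** Let $\omega=2\pi/\ln2$ and $z=1+i\omega k$. Unfolding the sum defining $W_q$ gives $W_q(t)=\sum_kc_kt^{i\omega k}$, where

$$c_k=\frac1{2\ln2}\int_0^\infty\chi(t)^2t^{-z-1}\,dt.$$

For $k=0$ this is the value above. For $k\ne0$, since $2^z=2$,

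$$c_k=\frac{\Gamma(-z)}{\ln2}N_k(q),\qquad N_k(q)=1+q^z-(1+q)^z,$$

where $\Gamma(\cdot)$ is Euler's gamma function. As $c_{-k}=\overline{c_k}$, we take $k\ge1$. The identity $|\Gamma(1+iy)|^2=\pi y/\sinh\pi y$ gives

$$\tau_k:=\frac{|z|^2|\Gamma(-z)|}{\ln2}=\frac{|z|}{\omega k\ln2}\Big(\frac{\pi\omega k}{\sinh\pi\omega k}\Big)^{1/2}.$$

With $\omega=9.0647\ldots$, we find $7.1\cdot10^{-6}<\tau_1<7.2\cdot10^{-6}$ and $\sum_{k\ge2}k^2\tau_k<3\cdot10^{-11}$.

We have $N_k(0+)=N_k(1)=0$ and $N_k'=z\big[q^{i\omega k}-((1+q)/2)^{i\omega k}\big]$. Hence $|N_k'|\le2|z|$, $|N_k'|\le|z|^2p/(2q)$ and $|N_k''|\le2|z|^2/q$. For $q\le1/2$, use the first bound, the fact that $|z|>8$, and integration from 0. For $q\ge1/2$, use the second bound and integration from 1. This yields

$$|c_k|\le\tau_kqp^2,\qquad|c_k'|\le\tau_kp,\qquad|c_k''|\le2\tau_k/q.\tag{9}$$

The bound on $|W_q-c_0|$ follows.

To bound $|c_1|$ below, put $y=\log_2(1+q)$ and $\zeta=e^{2\pi iy}=(1+q)^{i\omega}$. Since $y\ge q$ and $1-y\ge p/(2\ln2)$, we have $\sin\pi y\ge\pi y(1-y)\ge2pq$. If $q\ge1/4$, then

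$$|N_1|\ge\operatorname{Re}(-N_1/\zeta)\ge1-\operatorname{Re}\zeta=2\sin^2\pi y\ge2qp^2.$$

If $q\le1/4$, then $|N_1|\ge|(1+q)\zeta-1|-q\ge|\zeta-1|-q\ge q(4p-1)\ge2qp^2$. As $1+\omega^2<84$,

$$|c_1|\ge1.6\cdot10^{-7}qp^2.\tag{10}$$

In particular, $W_q$ is not constant.

Let $f(q,x)=\sum_{k\ne0}c_ke^{ikx}$ and $M_1(q)=\max_xf(q,x)=M(q)-c_0$. By (9) and (10), the terms with $|k|\ge2$ contribute at most $4\cdot10^{-4}|c_1|$ in absolute value to $f$ and to $f_{xx}$. Every maximizer therefore lies on the arc $\cos(x+\arg c_1)>0.99$, and on this arc $f_{xx}\le-3\cdot10^{-7}qp^2$. The maximizer is thus unique modulo $2\pi$ and nondegenerate. By the Implicit Function Theorem, $M_1$ is twice differentiable, and at the maximizer

$$M_1'=f_q,\qquad M_1''=f_{qq}+f_{qx}^2/|f_{xx}|.$$

By (9), $|f_q|$ and $|f_{qx}|$ are at most $1.5\cdot10^{-5}p$, and $|f_{qq}|\le3\cdot10^{-5}/q$. Therefore

$$(qM_1)''\le3\cdot10^{-5}+3\cdot10^{-5}+7.5\cdot10^{-4}<10^{-3}.$$

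On the other hand,

$$(pq+qc_0)''=-2\log_2\Big(1+\frac1q\Big)+\frac1{(1+q)\ln2}\le-2+\frac1{\ln2}<-0.55.$$

Adding these inequalities gives $\Phi''\le-1/2$. □

### 3.5. Arbitrary continuous distributions

From now on, $L=(1+r)n=n/p$.

**Proof of Theorem 2.** We adapt the piece-wise constant approximation of Wierman and Xiang (2008), applying it to the label probability. Let $H=pF_X+qF_Y$ and $\beta=q\,dF_Y/dH$. The pooled Poisson process has intensity $L\,dH$, and a point at $u$ is labeled $Y$ with probability $\beta(u)$. Moreover,

$$\int\beta\,dH=q,\qquad\int|\beta-q|\,dH=2pq\Delta.$$

Given $\eta>0$, choose a step function $\hat\beta$ on $k$ intervals, with values in $(0,1)$, such that $\int|\beta-\hat\beta|\,dH<\eta$. The two labelings can be coupled to disagree at no more than $L\eta$ points in expectation. Cut the line at the steps and apply (8) on each interval of positive $H$-measure. This gives

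$$E\Gamma^*_L\le L\int\Phi(\hat\beta)\,dH+8L\eta+5k.$$

By Lemma 5, $\Phi(\hat\beta)\le\Phi(q)+\Phi'(q)(\hat\beta-q)-(\hat\beta-q)^2/4$. Letting $L\to\infty$ and then $\eta\to0$, and using the Cauchy–Schwarz inequality,

$$\limsup_{L\to\infty}\frac{E\Gamma^*_L}L\le\Phi(q)-\frac14\int(\beta-q)^2\,dH\le\Phi(q)-p^2q^2\Delta^2.$$

Since $\Phi(q)/p=G(r)$, Lemma 1 completes the proof. □

**Proof of Theorem 3.** A stage-$j$ interval of the Cantor construction has length $3^{-j}$ and is at distance at least $3^{-j}$ from the rest of the Cantor set. Hence all dyadic subintervals of $(0,L)$, taken open on the left and closed on the right, are isolated for $\rho_F$. Apply Lemma 3 to the complete binary tree of depth $J$, and let $J\to\infty$. Since $0\le R\le1$,

$$D(\rho_F)=qS(L)-p\psi(L)=qLW_q(L)+O(1).$$

The first assertion follows from (3) and Lemma 1. The fractional parts of $\log_2((1+r)n)$ are dense, so the limit points of $\Gamma_{n,m}/n$ are exactly the values of $q+rW_q$. By Lemma 5, these form a nondegenerate interval with upper endpoint $G(r)$.

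For the lower limit, write

$$\frac{g(r)-q}r=\frac{4p^2}{3(4-p)}=\sum_{k\ge2}\frac{p^k}{3\cdot4^{k-2}},\qquad c_0=\sum_{k\ge2}\frac{(1-2^{1-k})p^k}{k(k-1)\ln2}.$$

For $k\ge3$, the coefficient in the second series exceeds $1/(k(k-1))$, which is at least the coefficient in the first. For $k=2$, the difference is $1/(4\ln2)-1/3>0.0273$. Lemma 5 now gives $q+rW_q\ge g(r)+0.027rp^2=g(r)+0.027pq$.

Finally, $c_0$ is the mean of the nonconstant function $W_q$, so

$$0<G(r)-(q+rc_0)\le1.5\cdot10^{-5}q^2p<3\cdot10^{-6}.$$

Since $q+r(1+q)=2r$, this is the last assertion. □

**Proof of Theorem 4.** Put $\mu_n(F)=E\Gamma^*_L/n$. By Lemma 1, it suffices to study the limit points of $\mu_n(F)$. They lie in $[q,G(r)]$ by (3) and (8). Increasing $n$ by one changes $E\Gamma^*_L$ by at most $4(1+r)$, so $\mu_{n+1}-\mu_n\to0$ and the limit points form an interval.

Uniform convergence of continuous distribution functions implies almost everywhere convergence of their rules. Each $\mu_n$ is therefore continuous in $F$, and for each $k$ the sets

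$$\{F:\mu_n(F)>G(r)-1/k\text{ for some }n>k\},\qquad\{F:\mu_n(F)<q+1/k\text{ for some }n>k\}$$

are open. The space is complete, so it remains to show that they are dense.

Given $F$, divide the line into $K$ intervals of $F$-mass $1/K$. Inside each, place an affine copy of a compactly supported continuous distribution $F_0$, with weight $1/K$. The resulting distribution function $F'$ is within $1/K$ of $F$. Cutting between the copies gives

$$\big|E\Gamma^*_L(F')-K\,E\Gamma^*_{L/K}(F_0)\big|\le4K.$$

If $F_0$ is the Cantor distribution, then $\limsup\mu_n(F')=G(r)$, so the first set is dense.

For the second, let $F_0$ be the law of $e^{sU}$, with $U$ uniform on $(0,1)$. As $s\to\infty$, its rule converges pointwise to the zero rule, under which the last point of every inner run is a center. Hence $D(\rho_{F_0})\to0$ at any fixed intensity. Choosing first $n$ and then $s$ large, we obtain $\mu_n(F')<q+1/k$ from (3). □

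## 4. Summary

Over all pairs of continuous distributions on the line, the largest possible almost sure upper limit of $\Gamma_{n,m}/n$ is $G(r)$. Identical classes remain the hardest to cover, but their common distribution now matters. The Cantor distribution is a worst case for every $r$, and for a generic distribution the ratio oscillates over the whole interval $[r/(1+r),G(r)]$.

We have not determined the largest possible value of an actual limit, as opposed to an upper limit. The worst case in higher dimensions is also open, since Lemma 2 relies on the ordering of the line.
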